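# Consistency and Exact Coverage of the Bootstrap Quadratic Score for Randomly Started Clustering Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bootstrap quadratic score rates a clustering method by refitting it on resamples and scoring the fits on the original data. Coraggio and Coretto proved its consistency under four moments and justified an interval for the smooth score under eight. They assumed that the fit and its bootstrap version approach the same limit, and left this assumption unverified for practical algorithms such as Lloyd's. We allow countably many limits and obtain consistency and asymptotically exact coverage for both the hard and the smooth score under two moments, which are necessary. For Lloyd's algorithm, started at random and run to termination, we then remove every hypothesis on the algorithm's behavior. Both conclusions hold for almost every density in a class with unbounded support and four moments, and a second interval covers the population score. An example shows that "almost every" cannot be replaced by "every".

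**Keywords:** cluster validation; bootstrap; Lloyd's algorithm; local optima; asymptotic analysis

**MSC:** 62H30; 62F40

## 1. Introduction

A clustering algorithm seldom has a single answer. Its output changes with the sample and with the random start, and a criterion for comparing methods has to account for both. Coraggio and Coretto [1] proposed to score a partition by the quadratic discriminant function and to estimate the distribution of that score by the bootstrap.

The asymptotic theory of this procedure is in [2]. With fits confined to a compact set, the mean bootstrap score is consistent under four moments. An interval is justified under eight moments, for the smooth score only, and its target is the in-sample score of the limit clustering. Both results rest on assumptions, (A2) and (A4) of [2], under which the fitted and bootstrapped clusterings share one limit. That paper leaves their verification open and singles out Lloyd's $k$-means algorithm as a difficult case.

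Existing results on $k$-means do not settle the matter. Pollard [3] treats a unique global minimizer with nonsingular Hessian. The guarantees for Lloyd's algorithm in [4,5] concern separated sub-Gaussian mixtures and good starts. For the population iteration, centers do not merge on a bounded convex support [6], and the iterates converge if the density is also subanalytic [7]. On unbounded supports, Pagès and Yu [8] require bounded iterates, or a start at least as good as the optimal solution with one center fewer. The limits in [6–8] may be saddle points. The usual argument for avoiding saddles [9] needs a nonsingular Jacobian, which Lloyd's map need not have. The closest statistical work is by Chen [10], who studies inference for randomly started likelihood maximization under assumed regularity of the critical points.

This article gives three results.

- Theorem 1 extends the results of [2] to methods with several limits. It covers both scores and needs two moments.
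- Theorem 2 proves all the hypotheses of Theorem 1 for Lloyd's algorithm, for almost every density in a broad class. It also gives an exact interval for the population score.
- Theorem 3 exhibits a density in that class for which the estimator is inconsistent.

Section 2 recalls the scores and the resampling scheme. Section 3 states the results, Section 4 discusses their scope, and Section 5 concludes. Proofs are in Appendix A.

## 2. Scoring Partitions with the Quadratic Discriminant

Let $\mathbb X_n=(X_1,\dots,X_n)$ be an i.i.d. sample from $F$ on $\mathbb R^p$, with empirical measure $\mathbb F_n$. Write $Qg=\int g\,dQ$. A clustering with $K$ groups is a list $\theta$ of triplets $(\pi_k,\mu_k,\Sigma_k)$, with positive sizes summing to one and positive definite scatters. After omitting $\pi_K$, these lists form an open convex set $\Theta\subset\mathbb R^d$. Put

$$q_k(x,\theta)=\log\pi_k-\tfrac12\log\det\Sigma_k-\tfrac12(x-\mu_k)^\top\Sigma_k^{-1}(x-\mu_k),\qquad \tau_k=\frac{e^{q_k}}{\sum_l e^{q_l}}.$$

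The *hard* score is $s=\max_kq_k$ and the *smooth* score is $s=\sum_k\tau_kq_k$. The latter equals $\log\sum_ke^{q_k}+\sum_k\tau_k\log\tau_k$, so in both cases

$$\max_kq_k-\log K\le s\le\max_kq_k. \tag{1}$$

The sample and population scores are $S_n(\theta)=\mathbb F_ns(\cdot,\theta)$ and $S(\theta)=Fs(\cdot,\theta)$. All results apply to both types.

### Resampling the Scores

Let $\hat\theta_n$ be the output of a clustering method on $\mathbb X_n$. Let $\hat\theta_n^*$ be its output on a bootstrap resample, whose empirical measure is $\mathbb F_n^*$. Each run uses fresh internal randomness. A run with an empty group or a singular scatter is given score zero.

**Algorithm 1.** Fix $\alpha\in(0,1)$.

1. For $b=1,\dots,B$, draw a resample of size $n$ and fit $\hat\theta^{(b)}$ on it.
2. Let $\widetilde W_n=B^{-1}\sum_bS_n(\hat\theta^{(b)})$.
3. Let $\mathcal I_n$ be the interval between the empirical $\alpha/2$ and $1-\alpha/2$ quantiles of the $S_n(\hat\theta^{(b)})$.
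4. Define $\bar{\mathcal I}_n$ in the same way, scoring each $\hat\theta^{(b)}$ on its own resample.

Steps 1–3 are the procedure of [1,2], with the quantiles reported on the scale of the score. Step 4 needs no further fits. The estimand of $\widetilde W_n$ is $W=\int S\,dG$, where $G$ is the limit law of $\hat\theta_n$.

## 3. Theoretical Analysis

Throughout, $p$ and $K$ are fixed and $B\to\infty$ with $n$, at any rate. The symbols $P^*$ and $\mathbb E^*$ refer to conditioning on $\mathbb X_n$. The symbols $P$, $o_P$ and $O_P$ refer to all the randomness together.

### 3.1. Analysis of the Resampling Algorithm with Several Limits

Consider the following conditions.

**(D1)** There are at most countably many $\theta^j\in\Theta$, weights $w_j>0$ summing to one, and labels $J_n,J_n^*$ attached to the two runs. For each $j$, both $P(J_n=j\mid\mathbb X_n)$ and $P^*(J_n^*=j)$ tend to $w_j$ in probability. Moreover, $\hat\theta_n-\theta^{J_n}$ and $\hat\theta_n^*-\theta^{J_n^*}$ are $o_P(1)$.

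**(D2)** For some constant $C$, $P\{\mathbb E^*[S_n(\hat\theta_n^*)^2]\le C\}\to1$.

**(D3)** There are $a_n\to\infty$ and functions $\hat\theta_{n,j}$ of the data such that $a_n(\hat\theta_{n,j}-\theta^j)\Rightarrow T_j$. The $P^*$-law of $a_n(\hat\theta_n^*-\hat\theta_{n,j})$ given $J_n^*=j$ has the same weak limit, in probability. For the hard score, $\max_kq_k(X,\theta^j)$ is almost surely attained by a single $k$.

**(D4)** Each $Y_j=\nabla S(\theta^j)^\top T_j$ has a continuous law symmetric about zero. If $S(\theta^j)=S(\theta^l)$, then $S_n(\hat\theta_{n,j})-S_n(\hat\theta_{n,l})=o_P(1/a_n)$.

The first result concerns percentile intervals in general.

**Proposition 1.** *Let the labels be as in (D1). Let $Z_n^*$ be a bootstrap statistic, $M_{n,j}$ and $z_{n,j}$ functions of the data, and $z_j$ constants. Let $a_n\to\infty$, and suppose that:*

1. *$z_{n,j}\to z_j$ in probability, and $a_n(M_{n,j}-z_{n,j})\Rightarrow Y_j$, whose law is continuous and symmetric about zero;*
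2. *the $P^*$-law of $a_n(Z_n^*-M_{n,j})$ given $J_n^*=j$ converges weakly to that of $Y_j$, in probability;*
3. *$a_n(M_{n,j}-M_{n,l})=o_P(1)$ whenever $z_j=z_l$.*

*Then $z_{n,J_n}$ lies below the percentile interval of $B$ replicates of $Z_n^*$ with probability tending to $\alpha/2$, and likewise above it.*

**Theorem 1.** *Assume $\mathbb E|X|^2<\infty$ and (D1).*

*(a) Under (D2), $\widetilde W_n\to W=\sum_jw_jS(\theta^j)$ in probability.*

*(b) Under (D3), $S$ is differentiable at $\theta^j$ and $a_n\{S_n(\hat\theta_{n,j})-S_n(\theta^j)\}\Rightarrow Y_j$. The $P^*$-law of $a_n\{S_n(\hat\theta_n^*)-S_n(\hat\theta_{n,j})\}$ given $J_n^*=j$ has the same weak limit, in probability.*

*(c) Under (D3) and (D4), $P\{S_n(\theta^{J_n})\in\mathcal I_n\}\to1-\alpha$.*

**Remark 1.** With a single nonrandom limit, (D1) and (D3) reduce to (A2) and (A4) of [2], apart from the clause on ties for the hard score. The compactness assumed there implies (D2). Two moments are necessary, since otherwise $S\equiv-\infty$ by (1).

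**Remark 2.** The roots in [2] are centered at $\widetilde W_n$. With one limit, that version follows from (b) once the means of the roots converge, a step which the argument in [2] also needs. The interval $\mathcal I_n$ avoids this step.

### 3.2. Properties of Lloyd's Map and of Its Scores

**Definition 1.** *$\mathcal F$ is the class of continuous, positive densities $f$ on $\mathbb R^p$ with finite fourth moment such that, for some $\kappa\ge1$,*

$$f(y)\le\kappa f(x)\quad\text{whenever } |y|\ge\kappa(1+|x|). \tag{2}$$

The class contains every finite mixture of elliptical densities with continuous, strictly decreasing generators and four moments. Such mixtures are the reference models of [1,2].

**Definition 2.** *Take $f_0\in\mathcal F$ and bounded continuous functions $\varphi_i$ with $\int\varphi_if_0=0$ and $\sum_i\|\varphi_i\|_\infty<1$. Suppose that the only $g\in L^1(f_0)$ with $\int g\varphi_if_0=0$ for all $i$ are the constants. A property holds for* almost every $f\in\mathcal F$ *if, for every such choice, it holds with probability one for*

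$$f=f_0\Big(1+\sum_i\omega_i\varphi_i\Big),\qquad \omega_i \text{ i.i.d. uniform on }(-1,1).$$

Centered and rescaled sines and cosines with rational frequencies are admissible. The perturbation may be arbitrarily small. This is a form of prevalence in the sense of [11].

Let $\mathcal C_K$ be the set of configurations $c=(c_1,\dots,c_K)$ of distinct centers, with closed Voronoi cells $V_k(c)$. Let $\vartheta(c)\in\Theta$ list the probabilities $\pi_k(c)$, means $L_k(c)$ and covariances of the cells under $f$. Each mean is interior to its cell, so *Lloyd's map* $L$ sends $\mathcal C_K$ into itself.

**Proposition 2** (Smoothness). *For $f\in\mathcal F$, the map $\vartheta$ is $C^1$. At a fixed point of $L$, the derivative $DL$ is self-adjoint and positive semidefinite for the inner product $\sum_k\pi_ku_k^\top v_k$.*

A fixed point is *nondegenerate* if 1 is not an eigenvalue of $DL$, and *attracting* if all eigenvalues are below 1.

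**Proposition 3** (No center escapes). *Let $f\in\mathcal F$, and suppose that all fixed points with at most $K$ centers are nondegenerate. Then every orbit of $L$ in $\mathcal C_K$ converges to a fixed point in $\mathcal C_K$.*

**Proposition 4** (Attracting limits). *For almost every $f\in\mathcal F$, all fixed points are nondegenerate, and the orbit of Lebesgue almost every start converges to an attracting one.*

Let $a$ be a nondegenerate fixed point and $\theta=\vartheta(a)$. Let $\psi^0(x)\in\mathbb R^d$ have the blocks

$$1_{V_k}-\pi_k\ \ (k<K),\qquad \frac{1_{V_k}}{\pi_k}(x-\mu_k),\qquad \frac{1_{V_k}}{\pi_k}\{(x-\mu_k)(x-\mu_k)^\top-\Sigma_k\},$$

and let $\psi^0_\mu$ collect the blocks of the second kind. Define

$$\psi=\psi^0+D\vartheta(a)\{I-DL(a)\}^{-1}\psi^0_\mu,\qquad \chi=s(\cdot,\theta)+\nabla S(\theta)^\top\psi. \tag{3}$$

Then $F\psi=0$ and $F\chi=S(\theta)$.

**Proposition 5** (Nondegenerate scores). *Let $K\ge2$. For almost every $f\in\mathcal F$, at every fixed point, $F\psi\psi^\top$ is nonsingular, $\nabla S(\theta)\neq0$, and $\chi$ is not constant. Two fixed points with the same population score have the same $\chi$ almost everywhere.*

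The next result replaces the compactness assumption of [2].

**Proposition 6** (Bounded second moment). *For every $f\in\mathcal F$, (D2) holds for every method that partitions its input into $K$ groups and reports their proportions, means and covariances.*

### 3.3. Consistency and Coverage of the Hard and Smooth Scores

On an empirical measure $Q$, Lloyd's algorithm starts either from $K$ independent draws from $Q$ or from the $k$-means++ seeding [12]. The latter draws the first center from $Q$, and each further center from $Q$ weighted by the squared distance to those already chosen. The algorithm then replaces centers by cell means until they stop changing. Ties go to the lowest index, and a center with an empty cell stays in place. The output lists the proportions, means and covariances of the final cells.

The algorithm terminates, because each change lowers the $k$-means cost and only finitely many configurations can be reached. Let $\nu_Q$ be the law of the start.

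**Theorem 2.** *Let $p\ge1$ and $K\ge2$, and use Lloyd's algorithm with either seeding. For almost every $f\in\mathcal F$, conditions (D1)–(D4) hold with $a_n=\sqrt n$ and nonsingular Gaussian $T_j$. Here $\theta^j=\vartheta(a^j)$, the $a^j$ are the attracting fixed points, and $w_j$ is the $\nu_F$-probability of the basin of $a^j$. For both scores,*

$$\widetilde W_n\xrightarrow{P}W,\qquad P\{S_n(\theta^{J_n})\in\mathcal I_n\}\to1-\alpha,\qquad P\{S(\theta^{J_n})\in\bar{\mathcal I}_n\}\to1-\alpha.$$

**Theorem 3.** *Let $p=1$ and $K=2$. There is $f\in\mathcal F$ such that, for Lloyd's algorithm with either seeding and either score, no nonrandom sequence $W_n$ satisfies $\widetilde W_n-W_n=o_P(1)$.*

## 4. Discussion

Several limits must be allowed if each resample receives a fresh start. Independent starts fall into different basins with positive probability, so assumption (A2) of [2] fails in the setting of Theorem 2. Relabeling the groups repairs it only when all attracting fixed points are permutations of one another. In that case $S(\theta^{J_n})=W$, and $\bar{\mathcal I}_n$ is an asymptotically exact confidence interval for $W$.

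In general, the intervals cover the score of the limit clustering selected by the run on the original data. Coverage is over both the sample and the start, and the intervals need not shrink. Their percentile form matters. The interval analyzed in [2] is the reflection of $\mathcal I_n$ about $\widetilde W_n$. If the limit scores are 0 and 1, with weights $1/3$ and $2/3$, that interval tends to $[1/3,4/3]$ and has limiting coverage $2/3$ for every $\alpha<2/3$.

Theorem 2 applies to any density in $\mathcal F$ that satisfies the conclusions of Propositions 4 and 5. It does not certify a prescribed density, such as a particular Gaussian mixture, and Theorem 3 shows that exceptions exist. We obtain no rate for $\widetilde W_n-W$, and we do not verify (D1)–(D4) for the EM algorithm.

## 5. Conclusions

Bootstrap quadratic scoring does not require the clustering method to have a unique limit, and the scores themselves need only two moments. For Lloyd's algorithm, consistency and exact coverage hold for almost every density in $\mathcal F$ with no assumption of convergence, separation or compactness.

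## Appendix A. Proofs

The constant $C$ may change from line to line.

**Proof of Proposition 1.** Let $\beta_j=\sum_{l:z_l<z_j}w_l$ and $\gamma_j=\sum_{l:z_l=z_j}w_l$. Let $G_j(y)=\gamma_j^{-1}\sum_{l:z_l=z_j}w_lP(Y_l\le y)$ and $Y_{n,j}=a_n(M_{n,j}-z_{n,j})$.

Given $J_n^*=l$ with $z_l\ne z_j$, the $P^*$-probability that $Z_n^*\le z_{n,j}$ tends to $1\{z_l<z_j\}$. If $z_l=z_j$, this event is $a_n(Z_n^*-M_{n,l})\le-Y_{n,j}+o_P(1)$. Weak convergence to a continuous distribution function is uniform, and finitely many labels carry all but an arbitrarily small mass. Hence

$$P^*(Z_n^*\le z_{n,j})=\beta_j+\gamma_jG_j(-Y_{n,j})+o_P(1),$$

and the same holds with strict inequality.

The empirical distribution function $\hat H$ of the replicates is uniformly within $o_P(1)$ of the bootstrap one. Since $P(J_n=j\mid\mathbb X_n)\to w_j$, both $\hat H(z_{n,J_n})$ and $\hat H(z_{n,J_n}-)$ converge in law to $\beta_J+\gamma_JG_J(-Y_J)$. Here $J$ has law $(w_j)$ and is independent of the $Y_j$.

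Given $z_J$, the variable $G_J(-Y_J)$ is uniform, by symmetry and continuity. For distinct values of $z_j$, the intervals $(\beta_j,\beta_j+\gamma_j)$ are disjoint and have total length one. The limit is therefore uniform on $(0,1)$, as in the randomized probability integral transform [13]. Both claims follow. □

**Proof of Theorem 1.** For the smooth score,

$$\partial s/\partial q_k=\tau_k\Big(1+\log\tau_k-\sum_l\tau_l\log\tau_l\Big),$$

which is bounded. So both scores are Lipschitz in $(q_k)$, and $s(x,\cdot)$ is Lipschitz near $\theta^j$ with constant $C(1+|x|^2)$.

(a) By this bound and the law of large numbers, $S_n(\hat\theta_n^*)=S(\theta^j)+o_P(1)$ on $\{J_n^*=j\}$. Condition (D2) gives uniform integrability, so $\mathbb E^*[S_n(\hat\theta_n^*);J_n^*=j]\to w_jS(\theta^j)$ in probability, and $\sum_jw_jS(\theta^j)^2\le C$. With probability tending to one, the labels above $m$ contribute at most $\{CP^*(J_n^*>m)\}^{1/2}$ in absolute value. Thus $\mathbb E^*\widetilde W_n\to W$ in probability. The conditional variance of $\widetilde W_n$ is $O_P(1/B)$.

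(b) For $F$-almost every $x$, the function $s(x,\cdot)$ is $C^1$ near $\theta^j$. Let $\rho_\delta(x)$ be the Lipschitz constant of $\theta\mapsto s(x,\theta)-\nabla s(x,\theta^j)^\top\theta$ on the $\delta$-ball about $\theta^j$. By dominated convergence, $F\rho_\delta\to0$ as $\delta\to0$. Hence $S$ is differentiable at $\theta^j$, with gradient $F\nabla s(\cdot,\theta^j)$.

Let $Q_n$ be $\mathbb F_n$ or $\mathbb F_n^*$. Then $\mathbb E\,Q_n\rho_\delta=F\rho_\delta$, and $Q_n\nabla s(\cdot,\theta^j)\to\nabla S(\theta^j)$ in probability. Thus, for any $\theta_n,\theta_n'\to\theta^j$ in probability,

$$Q_ns(\cdot,\theta_n)-Q_ns(\cdot,\theta_n')=\{\nabla S(\theta^j)+o_P(1)\}^\top(\theta_n-\theta_n'). \tag{4}$$

Apply (4) with $Q_n=\mathbb F_n$ to the two differences in (D3).

(c) Apply Proposition 1 with $Z_n^*=S_n(\hat\theta_n^*)$, $M_{n,j}=S_n(\hat\theta_{n,j})$ and $z_{n,j}=S_n(\theta^j)$. □

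**Preliminaries for the remaining proofs.** Let $f\in\mathcal F$. Integrating $|x|^4f(x)$ over $|x|\le|y|/\kappa-1$ and using (2) gives

$$f(y)\le C(1+|y|)^{-p-4}. \tag{5}$$

In particular, every slab of width $\eta$ has probability at most $C\eta$.

In Definition 2, let $\mathbb H$ be the closed span of the $\varphi_i$ in the supremum norm. It is separable. For $h\in\mathbb H$ with $\|h\|_\infty<1$, put $f_h=(1+h)f_0\in\mathcal F$. A set of $h$ is *negligible* if it has probability zero under $h=\sum_i\omega_i\varphi_i$. A *slice* is obtained by varying finitely many $\omega_i$ and fixing the others. By Fubini's theorem, a Borel set is negligible if it is Lebesgue null in all slices with a given index set.

A map $\Phi$ has *influence function* $g$ at $h$ if $D\Phi(h)\varphi=\int g\varphi f_0$. If $g_1,\dots,g_m$ are linearly independent modulo constants, Definition 2 provides $m$ indices $i$ for which the matrix $(\int g_r\varphi_if_0)$ is invertible. The inverse function theorem on slices then gives the following fact.

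**(N)** *Let $\Phi$ be a $C^1$ map from an open subset of $\mathbb H$ to $\mathbb R^m$, and let $\mathcal N\subset\mathbb R^m$ be Lebesgue null. The set of $h$ at which $\Phi(h)\in\mathcal N$ and the influence function has coordinates independent modulo constants is negligible.*

**Proof of Proposition 2.** We prove joint smoothness in $(c,h)$. Put $b_{kl}(x)=\frac12(|x-c_l|^2-|x-c_k|^2)$, so that $V_k=\bigcap_{l\neq k}\{b_{kl}\ge0\}$. The derivative of $b_{kl}$ in $c$, in direction $v$, is

$$\dot b_{kl}[v]=(x-c_k)^\top v_k-(x-c_l)^\top v_l.$$

Let $r$ be a polynomial of degree at most two. In $\int_{V_k}rf_h$, replace each $1\{b_{kl}\ge0\}$ by $H(b_{kl}/\eta)$, where $H$ rises smoothly from 0 to 1 on $[-1,1]$. Differentiate in $c$, and integrate the $l$-th term over hyperplanes parallel to $\{b_{kl}=0\}$.

The hyperplanes $\{b_{kl}=0\}$, $l\neq k$, are distinct, and (5) supplies an integrable bound. So, as $(\eta,c',h')\to(0,c,h)$, the derivative at $(c',h')$ tends to

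$$\sum_{l\ne k}\frac1{|c_k-c_l|}\int_{V_k\cap V_l}r\,\dot b_{kl}[v]\,f_h\,d\sigma,$$

where $\sigma$ is surface measure. This form of convergence is locally uniform and has a continuous limit, which is therefore the $c$-derivative of $\int_{V_k}rf_h$. The $h$-derivative $\varphi\mapsto\int_{V_k}r\varphi f_0$ is also continuous. Hence $\vartheta$ is jointly $C^1$.

For $\xi\in\mathbb R^{Kp}$, put $g_k(x)=\xi_k^\top\{x-L_k(c)\}/\pi_k(c)$. Then $g[c,\xi]=\sum_k1_{V_k(c)}g_k$ is the influence function of $h\mapsto\xi^\top L(c)$, and

$$\xi^\top DL(c)v=\sum_{k<l}\frac1{|c_k-c_l|}\int_{V_k\cap V_l}(g_k-g_l)\,\dot b_{kl}[v]\,f_h\,d\sigma. \tag{6}$$

At a fixed point, take $\xi_k=\pi_ku_k$. Then $g_k-g_l=\dot b_{kl}[u]$, so (6) is symmetric and positive semidefinite in $(u,v)$. □

**Proof of Proposition 3.** Let $\mathcal E(c)=F\min_k|x-c_k|^2$, $c^{t+1}=L(c^t)$ and $\pi_k^t=\pi_k(c^t)$. The variance decomposition in each cell gives

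$$\mathcal E(c^t)-\mathcal E(c^{t+1})\ge\sum_k\pi_k^t|c_k^{t+1}-c_k^t|^2, \tag{7}$$

so the right side tends to zero.

*Step 1: limit points.* This step adapts [6,8]. Take a subsequence along which each center converges or tends to infinity. Some center converges, because $\mathcal E(c^t)$ is bounded.

Suppose that several centers share a finite limit. Their cells eventually cover a fixed ball. Along a further subsequence, one of them, say $k$, has $\pi_k^t$ bounded below, and so $c_k^{t+1}-c_k^t\to0$. Its cell lies on one side of a bisector whose distance from $c_k^t$ tends to zero. The slab bound keeps $c_k^{t+1}$ a fixed distance from that bisector, a contradiction.

The finite limits are thus distinct, and their cells have positive limiting probabilities. By (7), the corresponding steps tend to zero, and the finite limits form a fixed point with at most $K$ centers.

*Step 2: each center converges or escapes.* Nondegenerate fixed points are isolated. So $(c_k^t)_t$ has countably many finite limit points, and by Step 1 its steps vanish along bounded subsequences. If it had a finite limit point without converging, it would cross every small sphere about that point outwards infinitely often. It would then have a limit point on each such sphere, which is impossible.

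*Step 3: the mass held by escaping centers.* Suppose that the set $R$ of escaping indices is nonempty. The remaining centers $c_N^t$ converge to a nondegenerate fixed point $a$. Let $d_t(x)$ be the distance from $x$ to these centers, and define

$$r_t=\min_{k\in R}|c_k^t|,\qquad U_t=\bigcup_{k\in R}V_k(c^t),\qquad m_t=\int_{U_t}|x|f,$$

$$\Delta_t=\mathcal E(c_N^t)-\mathcal E(c^t),\qquad D_t=\sum_{k\in R}\pi_k^t|c_k^{t+1}-c_k^t|^2.$$

Then $\Delta_t>0$, and $\Delta_t\to0$ by dominated convergence. From now on $t$ is large. We have $U_t\subset\{|x|\ge r_t/3\}$, and $|d_t(x)^2-|x|^2|\le C|x|$ for $|x|\ge1$. Since $c_k^{t+1}\in U_t$ for $k\in R$,

$$\Delta_t+D_t=\sum_{k\in R}\int_{V_k(c^t)}\big(d_t^2-|x-c_k^{t+1}|^2\big)f\ge\sum_{k\in R}\pi_k^t|c_k^{t+1}|^2-Cm_t\ge\frac{r_t^2}{9}F(U_t)-Cm_t. \tag{8}$$

Write the nearest escaping center as $r_tu$ with $|u|=1$. On $\Gamma=\{u^\top x\ge|x|/2,\ |x|\ge2r_t\}$ we have $d_t^2-|x-r_tu|^2\ge r_t|x|/4$. Hence $\int_\Gamma|x|f\le4\Delta_t/r_t$.

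By (2), $\sup_{|y|=2\kappa\rho}f(y)\le\kappa\inf_{|x|=\rho}f(x)$ for $\rho\ge1$. Polar coordinates give $\int_{|y|\ge4\kappa r_t}|y|f\le C\int_\Gamma|x|f$. Together with (8),

$$m_t\le4\kappa r_tF(U_t)+\frac{C\Delta_t}{r_t}\le\frac C{r_t}(\Delta_t+D_t+m_t).$$

Since $r_t\to\infty$, eventually

$$m_t\le\Delta_t+D_t. \tag{9}$$

*Step 4: the contradiction.* Let $u_t=|c_N^t-a|$, $\delta_t=|c_N^{t+1}-c_N^t|$ and $e_t=\mathcal E(c^t)-\mathcal E(a)$, so that $e_t\downarrow0$. Evaluating the cost of $c_N^t$ on the cells of $a$ gives $e_t+\Delta_t\le u_t^2$. By (7), $D_t\le e_t$, and so $m_t\le u_t^2$ by (9).

Deleting the escaping centers changes the other cells only within $U_t$. Hence $c_N^{t+1}=L(c_N^t)+O(u_t^2)$, and nondegeneracy gives $\delta_t\ge u_t/C$. By (7),

$$e_t-e_{t+1}\ge\delta_t^2/C\ge e_t/C.$$

As in Łojasiewicz-type arguments (see [7]), $e_t$ decays geometrically and $\sum_t\delta_t<\infty$.

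Finally, $|d_{t+1}^2-d_t^2|\le C\delta_t|x|$ on $U_t$. The equality in (8) and the bound (9) yield

$$\Delta_{t+1}\ge\sum_{k\in R}\int_{V_k(c^t)}\big(d_{t+1}^2-|x-c_k^{t+1}|^2\big)f\ge\Delta_t+D_t-C\delta_tm_t\ge(1-C\delta_t)\Delta_t.$$

This contradicts $\Delta_t\to0$. So $R$ is empty. □

**Proof of Proposition 4.** *Step 1: nondegeneracy.* This is the standard parametric transversality argument. The function $g[c,\xi]$ is constant only for $\xi=0$. So at each solution of $L(c)=c$, some set of $Kp$ coordinates $\omega_i$ makes $\partial L/\partial\omega$ invertible.

Within a slice with that index set, the solutions $(c,\omega)$ with this property form a $C^1$ manifold of dimension $Kp$. Its projection to $\omega$ is critical exactly where $I-DL$ is singular. By Sard's theorem in equal dimensions, the critical values are null. The corresponding set of $h$ is Borel, being the projection of an $F_\sigma$ set along a $\sigma$-compact factor. Now take the union over index sets and over $K$.

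*Step 2: discontinuities cannot cancel.* Fix a start $c^0$, with orbit $c^t(h)$, and let $A_t=DL(c^t)$. The derivatives $v^t=Dc^t(h)\varphi$ satisfy $v^0=0$ and

$$\xi^\top v^{t+1}=(A_t^\top\xi)^\top v^t+\int g[c^t,\xi]\,\varphi f_0\qquad\text{for all }\xi. \tag{10}$$

Suppose that a finite or locally uniformly convergent sum $\sum_tg[c^t,\xi^{t+1}]$ is constant almost everywhere, and that no two of the configurations involved share a bisector. We claim that every term is *continuous*, meaning that its affine pieces agree wherever cells meet.

Indeed, a dense set of points of any facet at time $t$ lies on no other facet of that time and on no bisector of another time. The sum of the other terms is continuous at such points, so the two pieces agree on the facet. The cells containing a given point are linked by facets containing that point, which proves the claim.

*Step 3: for almost every $h$, no two configurations of the orbit share a bisector.* Suppose that the first repetition occurs at time $t+1$. Then, for some $k\neq l$ and some midpoint $y$ of two centers of an earlier configuration,

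$$\Phi(h):=\tfrac12\big(|c_k^{t+1}-y|^2-|c_l^{t+1}-y|^2\big)=0.$$

By (10), the influence function of $\Phi$ has the form $\sum_{r\le t}g[c^r,\xi^{r+1}]$. Here $\xi_k^{t+1}=c_k^{t+1}-y$, $\xi_l^{t+1}=y-c_l^{t+1}$, and the other blocks of $\xi^{t+1}$ vanish.

Let $z=c_l^{t+1}-c_k^{t+1}$. At the point $c_k^{t+1}+uz$, $0\le u\le1$, the pieces $k$ and $l$ of $g[c^t,\xi^{t+1}]$ equal

$$-\frac{u|z|^2}{2\pi_k(c^t)}\qquad\text{and}\qquad\frac{(1-u)|z|^2}{2\pi_l(c^t)},$$

and the others are zero. The segment leaves $V_k(c^t)$ at some $u>0$, so this term is not continuous. By Step 2, the influence function is not constant. Apply (N) to each of the countably many functions $\Phi$.

*Step 4: saddles are avoided.* We use a decaying solution of the adjoint recursion, as in Melnikov-type arguments [14].

Let $a$ be a nondegenerate, nonattracting fixed point for $h^0$, with derivative $A$. Choose coordinates in which $A$ is diagonal, and dual coordinates for $\xi$. Subscripts $+$ and $-$ refer to the eigenvalues above and below 1. Take a bounded convex neighborhood $O$ of $(a,h^0)$ on which the derivatives of $L$ and the $1/\pi_k$ are bounded and $\|DL-A\|\le\eta$. Here $\eta$ is small and depends only on $A$.

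Countably many such neighborhoods cover all these pairs $(a,h^0)$. It therefore suffices to show that, for each $t_0$, the set

$$\mathcal B=\{h:(c^t(h),h)\in O\text{ for all }t\ge t_0\}$$

is negligible.

Suppose that $h$ and $h+\epsilon\varphi_i$ lie in $\mathcal B$. The difference quotients $v_\epsilon^t$ of their orbits are bounded in $t$. For $t\ge t_0$ they satisfy $v_\epsilon^{t+1}=Av_\epsilon^t+\zeta_t$, with $|\zeta_t|\le\eta|v_\epsilon^t|+C$. Solving the $-$ part forwards from $t_0$ and the $+$ part backwards from infinity gives

$$\sup_{t\ge t_0}|v_\epsilon^t|\le|v_\epsilon^{t_0}|+C_A\Big(\eta\sup_{t\ge t_0}|v_\epsilon^t|+C\Big),$$

where $C_A$ depends only on $A$. Take $\eta<1/(2C_A)$. If $h$ is not isolated in $\mathcal B\cap(h+\mathbb R\varphi_i)$, letting $\epsilon\to0$ gives $\sup_t|Dc^t(h)\varphi_i|<\infty$. Isolated points on a line are countable. So for almost every $h\in\mathcal B$ this supremum is finite for every $i$, and the conclusion of Step 3 holds. We show that no such $h$ exists.

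For small $\eta$ and $t\ge t_0$, the matrix $A_t^\top$ preserves the cone $|\xi_+|\ge|\xi_-|$. On that cone it multiplies $|\xi_+|$ by at least some $\lambda>1$. Start from a nonzero vector of the cone at time $T$, apply $\xi^t=A_t^\top\xi^{t+1}$ down to $t=0$, and normalize so that $|\xi_+^{t_0}|=1$. A diagonal limit as $T\to\infty$ solves this recursion for all $t\ge0$, with $\xi^{t_0}\ne0$ and $|\xi^t|\le C\lambda^{-t}$.

By (10), for each $i$,

$$\sum_{r<t}\int g[c^r,\xi^{r+1}]\,\varphi_if_0=(\xi^t)^\top Dc^t(h)\varphi_i\longrightarrow0.$$

The functions $g[c^r,\xi^{r+1}]$ are bounded by $C\lambda^{-r}(1+|x|)$. Their sum is therefore orthogonal to every $\varphi_i$, and so is constant. By Step 2 each term is continuous. Then (6) gives $\xi^r=A_r^\top\xi^{r+1}=0$ for all $r$, a contradiction.

*Step 5: conclusion.* By Steps 1 and 4 and Proposition 3, for each $c^0$ the orbit converges to an attracting fixed point for almost every $h$. The set of pairs $(c^0,h)$ with this property is open, since a contracting ball persists under small changes of $h$. Fubini's theorem completes the proof. □

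**Proof of Proposition 5.** By Proposition 4, we may consider only nondegenerate fixed points. By the implicit function theorem, they lie on countably many locally unique $C^1$ branches $a(h)$. The map $\theta(h)=\vartheta(a(h))$ has influence function $\psi$.

When the centers are distinct, the sets $\{q_k=q_l\}$ are null, and $S$ is jointly $C^1$ in $(\theta,h)$ by dominated convergence. So the score along a branch has influence function $\chi$. Apply (N) to the difference of the scores along two branches. For almost every $h$, equal scores force the two functions $\chi$ to differ by a constant. That constant is zero, because $F\chi=S(\theta)$.

Let $\mathcal P_\theta$ be the space of functions that agree almost everywhere, on each Voronoi cell of the centers of $\theta$, with a polynomial of degree at most two. The constant 1 and the coordinates of $\psi^0$ form a basis of $\mathcal P_\theta$. The same holds for $\psi$, since (3) is block triangular with $\psi_\mu=(I-DL)^{-1}\psi_\mu^0$. Hence $F\psi\psi^\top$ is nonsingular.

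We next show that Lebesgue almost every $\theta$ satisfies one of the following:

- (i) $s(\cdot,\theta)$ and some coordinate of $\nabla s(\cdot,\theta)$ both lie outside $\mathcal P_\theta$;
- (ii) the score is hard, and $s(\cdot,\theta)=q_k$ for a single $k$.

*Smooth score.* This score is analytic in $(x,\theta)$, and an analytic member of $\mathcal P_\theta$ is a polynomial of degree at most two. Take all $\Sigma_k=I$ and distinct centers. By (1), $s+|x|^2/2$ is at bounded distance from $\max_k\mu_k^\top x$, so it is not a polynomial. Thus some third $x$-derivative of $s$, at some fixed $x$, is nonzero for this $\theta$. That derivative vanishes when all triplets coincide. It is therefore a nonconstant analytic function on $\Theta$, and both it and its gradient are nonzero almost everywhere. This gives (i).

*Hard score.* Exclude the null set of $\theta$ for which some $q_k-q_l$, $k\ne l$, vanishes at a midpoint of two centers. Suppose that the interior of some cell contains points with different unique maximizers, one of which is $k$. Then neither $s$ nor $\nabla_{\mu_k}s=1\{s=q_k\}\Sigma_k^{-1}(x-\mu_k)$ is polynomial on that cell, and (i) holds.

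Otherwise $s$ equals a single $q_k$ on each cell. The two polynomials on either side of a facet agree on its bisector, hence at the midpoint of the two centers. So they have the same index. All cells are linked by facets, which gives (ii).

By (N), for almost every $h$ each $\theta(h)$ satisfies (i) or (ii).

In case (ii), $\nabla S=F\nabla q_k$ is nonzero in the size coordinates. Let $l\ne k$. On $V_l$, the coordinates of $\psi$ for the sizes, for $\mu_k$ and for $\Sigma_k$ are affine. So $\chi$ has quadratic part $-x^\top\Sigma_k^{-1}x/2$ there and is not constant.

In case (i), $\chi\notin\mathcal P_\theta$, so again $\chi$ is not constant. It remains to treat $\nabla S$. Let $g\notin\mathcal P_\theta$ be a coordinate of $\nabla s(\cdot,\theta)$. Choose $d+1$ indices for which the matrix of integrals of $(\psi,g)$ against the $\varphi_if_0$ is invertible. On the corresponding slice, $\theta(\cdot)$ is a submersion at $h$, and there is a direction $\varphi$ with $\int\psi\varphi f_0=0$ and $\int g\varphi f_0\ne0$.

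Moving along $\varphi$ preserves all cell moments up to order two, and hence preserves the fixed point and $\theta$. So the level curve of $\theta(\cdot)$ through $h$ is locally this line. Along it, the coordinate $\int gf_h$ of $\nabla S$ is affine with nonzero slope. For a given branch, coordinate and index set, such zeros of $\nabla S$ are thus isolated on each level curve. They are null in the slice, by Fubini's theorem in submersion coordinates. There are countably many choices, so $\nabla S\neq0$ for almost every $h$. □

**Proof of Proposition 6.** We use the Vapnik–Chervonenkis inequality ([15], Chapters 12 and 13). Over a class of sets of VC dimension $v$, an empirical measure of size $n$ deviates from the true measure by more than $\epsilon$ with probability at most $8(n+1)^ve^{-n\epsilon^2/32}$.

With probability tending to one, the data satisfy the following:

- $\max_i|X_i|\le n$ and $\mathbb F_n|x|^4\le F|x|^4+1$;
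- $|\mathbb F_n-F|\le n^{-1/3}$ on all slabs and ellipsoids;
- every $X_i$ is at distance at least $n^{-p-2}$ from the affine hull of any $p$ or fewer other points.

The last item follows from the slab bound and a union bound. We work on this event.

A group with nonsingular scatter contains $p+1$ distinct data points, each with weight at least $1/n$. The determinant of $\Sigma_k$ equals that of the group's second moment matrix of $(1,x)$. By the last item, it is at least $n^{-C}$. So every fit with a defined score has $q_k\le C\log n$ and $|S_n(\hat\theta_n^*)|\le n^C$.

Since $\int e^{q_k}dx\le(2\pi)^{p/2}$ and $f$ is bounded, the ellipsoid $\{q_k>y\}$ has probability at most $Ce^{-y}$. By (1),

$$S_n(\hat\theta_n^*)\le\sum_k\int_0^{C\log n}\mathbb F_n\{q_k>y\}\,dy\le C+Cn^{-1/3}\log n\le C.$$

For the lower bound, choose $\eta$ so that slabs of width $2\eta$ have probability at most $1/(8K)$. Except with $P^*$-probability $n^Ce^{-n/C}$, they all have $\mathbb F_n^*$-mass at most $1/(2K)$. The largest group then satisfies

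$$\pi_k\ge1/K,\qquad\Sigma_k\succeq\eta^2I/2,\qquad|\mu_k|^2+\operatorname{tr}\Sigma_k\le K\,\mathbb F_n^*|x|^2.$$

By (1), $S_n(\hat\theta_n^*)\ge-C(1+\mathbb F_n^*|x|^2)$. Both bounds also hold for runs scored zero. Finally, $\mathbb E^*(\mathbb F_n^*|x|^2)^2\le\mathbb F_n|x|^4$, and the exceptional resamples contribute at most $n^Ce^{-n/C}$ to the second moment. □

**Proof of Theorem 2.** Let $f$ satisfy the conclusions of Propositions 4 and 5, and let $Q_n$ be $\mathbb F_n$ or $\mathbb F_n^*$. Proposition 6 gives (D2).

*Labels.* The basins $\mathcal A_j$ are open and disjoint, and their union has full Lebesgue measure. Their boundaries are therefore null. Label a run by the basin containing its start, and by 1 if there is none.

The law $\nu_F$ has a positive density on $\mathcal C_K$, so the $w_j$ are positive and sum to one. In probability, $Q_n\to F$ weakly and with second moments. The normalizers $Q_n\min_{l<k}|x-c_l|^2$ of $k$-means++ then converge locally uniformly to positive limits. So for both seedings $\nu_{Q_n}\to\nu_F$ weakly, and

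$$\nu_{Q_n}(\mathcal A_j)\to w_j\quad\text{in probability}. \tag{11}$$

*Empirical processes.* A VC class with a square integrable envelope is Donsker, and its bootstrap process converges conditionally to the same limit ([16], Theorem 19.14, Lemma 19.15 and Theorem 23.7). Apply this to the functions $r1_V$, where $r$ is a monomial of degree at most two and $V$ is an intersection of at most $K$ open or closed half-spaces. On this class, $\sqrt n(Q_n-F)$ is $O_P(1)$ and asymptotically equicontinuous. In particular, the empirical Lloyd map is within $O_P(n^{-1/2})$ of $L$, uniformly on compact subsets of $\mathcal C_K$.

*The terminal configuration.* In the norm of Proposition 2, $L$ is a contraction with some ratio $\rho<1$ on a closed ball about $a^j$. Let $\mathcal K\subset\mathcal A_j$ be compact. A fixed iterate of $L$ maps $\mathcal K$ into the interior of this ball. So, with probability tending to one, all empirical orbits from $\mathcal K$ enter the ball and remain there.

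Their terminal configurations $\hat c$ are fixed by the empirical map. Hence, in the same norm, $|\hat c-a^j|\le\rho|\hat c-a^j|+O_P(n^{-1/2})$, and $\hat c-a^j=O_P(n^{-1/2})$. Equicontinuity and Proposition 2 show that the output $\hat\theta$ satisfies

$$\hat\theta-\theta^j=D\vartheta(a^j)(\hat c-a^j)+Q_n\psi^0_j+o_P(n^{-1/2}).$$

The centers of $\hat\theta$ are $\hat c$. Solving for them and substituting gives

$$\hat\theta=\theta^j+Q_n\psi_j+o_P(n^{-1/2}). \tag{12}$$

The limiting probability of a start in $\mathcal A_j\setminus\mathcal K$ can be made arbitrarily small. So (12) holds on the event that the label is $j$. With (11), this proves (D1).

*Limit laws and coverage.* Put $\hat\theta_{n,j}=\theta^j+\mathbb F_n\psi_j$. The ordinary and bootstrap central limit theorems give (D3), with $T_j\sim N(0,F\psi_j\psi_j^\top)$. By (11), conditioning on the label does not change the limit. Ties in the hard score are null, because the centers are distinct.

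By (4), $S_n(\hat\theta_{n,j})=\mathbb F_n\chi_j+o_P(n^{-1/2})$. Proposition 5 now gives (D4), and Theorem 1 gives the first two limits.

On $\{J_n^*=j\}$, (4) and (12) give $\mathbb F_n^*s(\cdot,\hat\theta_n^*)=\mathbb F_n^*\chi_j+o_P(n^{-1/2})$. Apply Proposition 1 to this statistic, with $M_{n,j}=\mathbb F_n\chi_j$, $z_{n,j}=S(\theta^j)$ and $Y_j\sim N(0,\operatorname{Var}\chi_j)$. Its hypotheses hold by Proposition 5, and the third limit follows. □

**Proof of Theorem 3.** *The density.* Let $M$ be large, and put $e(b)=\sqrt{2+b^2}$ on $[0,M]$. Extend $e$ to a nondecreasing $C^1$ function that is concave on $[M,\infty)$ and constant on $[M+1,\infty)$. Let $F$ be the symmetric law with

$$\bar F(b):=1-F(b)=\frac{e(0)}{2e(b)}\exp\Big(-\int_0^b\frac{du}{e(u)}\Big),\qquad b\ge0.$$

Then $e(b)=\mathbb E(X-b\mid X>b)$. The density, equal to $\bar F(1+e')/e$ on $[0,\infty)$, is positive and continuous with exponential tails, so $f\in\mathcal F$. On $[-M,M]$ it is the Student density $(2+x^2)^{-3/2}$.

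Lloyd's map acts on the boundary $b$ between the two cells by $\ell(b)=\{m_-(b)+m_+(b)\}/2$, where $m_\pm$ are the cell means. For $b\ge0$,

$$2F(b)\{\ell(b)-b\}=e(b)-b-2\,\mathbb E(X-b)_+.$$

The right side vanishes at 0 and has derivative $e'-1+2\bar F$. This derivative is zero on $[0,M]$ and negative afterwards. By symmetry, $\ell(b)=b$ on $[-M,M]$, and $\ell(b)-b$ has the sign of $-b$ outside that interval.

*The scores differ.* Let $\Psi(b)$ be the population score of the partition with boundary $b$. It is continuous. Beyond $M$, the hazard rate lies between $1/(M+3)$ and $2/M$, and $\bar F(M)\le M^{-2}$. Hence $\sigma^2=\mathbb EX^2=2\log M+O(1)$ as $M\to\infty$. At $b=0$, direct calculation and (1) give

$$\Psi(0)\le-\log2-\tfrac12\log(\sigma^2-2)-\tfrac12.$$

At $b=M$, the left cell has $\pi_1\to1$, $\mu_1\to0$ and $\Sigma_1/\sigma^2\to1$. So $Fq_1=-\log\sigma-\frac12+o(1)$. The right cell has conditional density at most $2/M$. For large $M$, this gives $\Sigma_2\ge1$ and $q_2\le-2\log M$.

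Thus $y=q_1-q_2\to\infty$ in probability. Both scores are at least $q_1-y_+e^{-y_+}$, so $\Psi(M)-\Psi(0)\ge\log2-o(1)$. Fix $M$ so that $\Psi(M)\ne\Psi(0)$ for both scores.

*Each value is approached with positive probability.* Fix $b_0\in\{0,M\}$ and $\eta\in(0,1)$. Let $\ell_n$ and $\ell_n^*$ be the sample and bootstrap versions of $\ell$. They are nondecreasing under either convention for ties. On $[-M-1,M+1]$, the Donsker property used above shows that $\sqrt n(\ell_n-\ell)$ converges weakly to $Z(b)=\mathbb G\phi_b$. Here $\mathbb G$ is the $F$-Brownian bridge and

$$\phi_b(x)=\frac{1\{x\le b\}(x-m_-(b))}{2F(b)}+\frac{1\{x>b\}(x-m_+(b))}{2\bar F(b)}.$$

Likewise, for some $C_1$ and with probability tending to one, $\sqrt n|\ell_n^*-\ell_n|\le C_1$ throughout that interval with $P^*$-probability at least $1-\eta$.

Choose a bounded $g$ supported in $|x|>M+1$, with $\int gf=0$ on each tail. Arrange that $\int xgf$ equals $2F(b_0)$ on the left tail and $-2\bar F(b_0)$ on the right. Then

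$$\gamma(b):=\operatorname{Cov}\{Z(b),\mathbb Gg\}=\frac{F(b_0)}{F(b)}-\frac{\bar F(b_0)}{\bar F(b)}$$

is strictly decreasing and vanishes at $b_0$. The bounded process $Z-\gamma\,\mathbb Gg/Fg^2$ is independent of $\mathbb Gg$. Taking $\mathbb Gg$ large shows that, with positive probability,

$$\inf\{\operatorname{sign}(b_0-b)Z(b):|b|\le M+1,\ |b-b_0|\ge\eta\}>C_1.$$

By the portmanteau theorem, $\sqrt n(\ell_n-\ell)$ satisfies the same inequality on events $\Omega_n$ with $\liminf P(\Omega_n)>0$.

Choose $T>M+1$ so that the starting boundary lies in $[-T,T]$ with $\nu_F$-probability above $1-\eta$. With probability tending to one, the monotone map $\ell_n^*$ sends $[-T,T]$ into itself and has no fixed point with $M+1\le|b|\le T$. Also, $\operatorname{sign}(b_0-b)\{\ell(b)-b\}\ge0$ everywhere. Hence on $\Omega_n$, apart from an event of vanishing probability, a bootstrap run ends within $\eta$ of $b_0$ with $P^*$-probability at least $1-3\eta$.

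The score of a run ending at $b$ is $\Psi(b)+o_P(1)$, uniformly for $|b|\le T$. By Proposition 6 and the Cauchy–Schwarz inequality, the other runs contribute at most $C\sqrt\eta$ to the conditional mean, with $C$ independent of $\eta$. The Monte Carlo error is $o_P(1)$. Taking $\eta$ small gives

$$\liminf_nP\{|\widetilde W_n-\Psi(b_0)|<\epsilon\}>0$$

for every $\epsilon>0$ and both choices of $b_0$. Since $\Psi(0)\ne\Psi(M)$, the theorem follows. □
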